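\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\vs}{\mathrm{vec}^{*}}

\begin{document}
\title{On an elementary proof of asymptotic normality for test statistics in two-way contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pearson's Chi-square statistic for independence is asymptotically normal under a fixed alternative. Zhang (2024a) proved this, with an explicit variance, by the multivariate delta method, which is also the classical route. We give a proof that uses no differentiation and no multivariate limit theorem. Multiplying out two sums and subtracting shows that the estimation error is exactly a sample mean plus a remainder of order $1/n$, and the variance can be read off. The same device handles the two distance covariance statistics studied by Zhang. Our result corrects a coefficient in Zhang's variance formula. Because the remainder is explicit, the proof also extends to tables that grow with the sample size.
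\end{abstract}

\section{Introduction}
The power of Pearson's Chi-square test against a given alternative depends on the distribution of its statistic under dependence. We first recall the setting. Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $P(X=i,Y=j)=\pi_{ij}$, $1\le i\le I$, $1\le j\le J$. Write $p_i=\sum_j\pi_{ij}$ and $q_j=\sum_i\pi_{ij}$ for the margins, and $c_{ij}=\pi_{ij}-p_iq_j$ for the departures from independence. Every row and column of $(c_{ij})$ sums to zero. A hat denotes the same quantity computed from the sample proportions $\hpi_{ij}$, and a sum without indices runs over all cells. The mean square contingency and its estimate are
\begin{equation}\label{def}
\Delta=\sum\frac{c_{ij}^2}{p_iq_j}=\sum\frac{\pi_{ij}^2}{p_iq_j}-1,
\qquad
\widehat{\Delta}_n=\sum\frac{\widehat{c}_{ij}^{\,2}}{\hp_i\hq_j}=\sum\frac{\hpi_{ij}^2}{\hp_i\hq_j}-1,
\end{equation}
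and Pearson's statistic is $n\widehat{\Delta}_n$. The margins $p_i$ and $q_j$ are assumed positive, so that $\Delta$ is defined, but individual cells may have probability zero. The chance of an empty row or column in the sample tends to zero, and on that event $\widehat{\Delta}_n$ may be given any value.

We also consider the squared distance covariance $D=\sum c_{ij}^2$ and two of its estimates. One is $\widehat{D}_n=\sum\widehat{c}_{ij}^{\,2}$. The other is the unbiased estimate of Berrett \& Samworth (2021), which Zhang (2024a) writes as
\begin{equation}\label{unbiased}
\widetilde{D}_n=\frac{n\widehat{D}_n}{n-3}-\frac{4nC_n}{(n-2)(n-3)}+\frac{n(A_n+B_n-1)}{(n-1)(n-3)}+\frac{n(3n-2)A_nB_n}{(n-1)(n-2)(n-3)},
\end{equation}
where $A_n=\sum_i\hp_i^{\,2}$, $B_n=\sum_j\hq_j^{\,2}$ and $C_n=\sum\hpi_{ij}\hp_i\hq_j$.

For alternatives that approach independence at rate $n^{-1/2}$, Mitra (1958) and Meng \& Chapman (1966) obtained a non-central Chi-square limit for $n\widehat{\Delta}_n$. For fixed alternatives, the main theorems of Zhang (2024a) give normal limits for $\widehat{\Delta}_n$, $\widehat{D}_n$ and $\widetilde{D}_n$, with explicit variances. The proofs there eliminate the cell $(I,J)$, distinguish three types of remaining cell, and split each functional into as many as eight parts, which are differentiated separately.

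The result for $\widehat{\Delta}_n$ has a longer history. Its standard error was studied by Kondo (1929), and the delta method for measures of association is treated by Bishop et al.\ (1975). The simplest earlier proof known to us keeps all $IJ$ coordinates and so avoids the case distinctions; see Urasaki et al.\ (2022, Appendix B) and Urasaki (2026, Appendix C), who treat families of divergences that include $\Delta$. That proof has four ingredients: the multivariate central limit theorem for $\hpi$, the multivariate delta method, the gradient of $\Delta$ (found by the chain rule through both margins), and the evaluation of a quadratic form in the multinomial covariance matrix. The delta method is also used by Zhang (2026) for distance correlation under general encodings.

In this paper, those four ingredients are replaced by one algebraic identity and the central limit theorem for a bounded real random variable. The identity takes two lines to verify, and its remainder is removed by Chebyshev's inequality and Slutsky's theorem. It combines two familiar ideas. The first is completion of the square, which underlies the dual representation of the Chi-square divergence (Broniatowski \& Leorato, 2006). Keziou \& Regnault (2015, Example 2.6) showed that this representation recovers Pearson's statistic for independence. The second is the separation of a product of sample means into linear and degenerate parts, as in Hoeffding (1948). Our contribution is the proof obtained by combining them; the limit laws for fixed tables are not new.

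Section 2 states the identity and the limit theorems. Section 3 gives two examples, one of which shows that a coefficient in Zhang's formula has to be corrected. Section 4 contains a brief discussion, and the proofs are in the Appendix. The complete proof for Pearson's statistic consists of A.1 and A.2.

\section{The asymptotic distributions of $\widehat{\Delta}_n$, $\widehat{D}_n$ and $\widetilde{D}_n$}
\subsection{Under an arbitrary joint distribution}
Define
\begin{equation*}
r_{ij}=\frac{\pi_{ij}}{p_iq_j},\qquad
a_i=\sum_j r_{ij}^2q_j,\qquad
b_j=\sum_i r_{ij}^2p_i,\qquad
\psi_{ij}=2r_{ij}-a_i-b_j.
\end{equation*}
Pearson's statistic compares $\hpi_{ij}$ with $\hp_i\hq_j$, which is the right center only under independence. We move the center to $r_{ij}\hp_i\hq_j$, which is right for every $\pi$. The recentered statistic, $S_n$ below, is small, and the following lemma says what was removed (see Appendix A.1).

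\begin{Lem}\label{lem1}
For every table $\hpi$ with total $1$ and positive margins,
\begin{equation*}
\widehat{\Delta}_n-\Delta=\sum\psi_{ij}\hpi_{ij}+S_n-T_n,
\end{equation*}
where
\begin{equation*}
S_n=\sum\frac{(\hpi_{ij}-r_{ij}\hp_i\hq_j)^2}{\hp_i\hq_j},
\qquad
T_n=\sum r_{ij}^2(\hp_i-p_i)(\hq_j-q_j).
\end{equation*}
\end{Lem}

The first term on the right is a sample mean, while each summand of $S_n$ and $T_n$ contains a product of two sampling errors.

\subsection{Under alternative hypotheses}
We give each variance both as a single sum and in the matrix notation of Zhang (2024a). For an $I$-by-$J$ matrix, $\vs$ lists the entries column by column and omits entry $(I,J)$. The covariance matrix of $\vs(\sqrt n\,\hpi)$ is denoted by $\Sigma^*$. The two main theorems hold for every fixed $\pi$, and in particular for every fixed alternative; $N(0,0)$ means the point mass at zero. They are proved in Appendix A.2 and A.3.

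\begin{Thm}\label{thm1}
For fixed $\pi$, we have $\sqrt n(\widehat{\Delta}_n-\Delta)\xrightarrow{d}N(0,\sigma_\Delta^2)$, where
\begin{equation*}
\sigma_\Delta^2=\sum\pi_{ij}\psi_{ij}^2=[\vs(\Delta')]^{\intercal}\Sigma^*\vs(\Delta'),
\qquad \Delta'_{ij}=\psi_{ij}-\psi_{IJ}.
\end{equation*}
\end{Thm}

\begin{Thm}\label{thm2}
Let $\phi_{ij}=2\left(c_{ij}-\sum_k c_{ik}q_k-\sum_m p_mc_{mj}\right)$. For fixed $\pi$, both $\sqrt n(\widehat{D}_n-D)$ and $\sqrt n(\widetilde{D}_n-D)$ converge in distribution to $N(0,\sigma_D^2)$, where
\begin{equation*}
\sigma_D^2=\sum\pi_{ij}(\phi_{ij}-E\phi_{XY})^2=[\vs(D')]^{\intercal}\Sigma^*\vs(D'),
\qquad D'_{ij}=\phi_{ij}-\phi_{IJ}.
\end{equation*}
\end{Thm}

These are Theorems 1 and 2 of Zhang (2024a), where $\Delta'$ and $D'$ are defined as partial derivatives with $\pi_{IJ}$ eliminated. Indeed, by Lemma \ref{lem1}, moving mass $t$ from cell $(I,J)$ to cell $(i,j)$ changes $\Delta$ by $t(\psi_{ij}-\psi_{IJ})+O(t^2)$. Equation \ref{didentity} below gives the same statement for $D$ and $\phi$.

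The expression $\phi_{ij}-\phi_{IJ}$ covers all three cases of Zhang's formula for $D'$, whose sums over $k$ should run to $J$. To compare the formulas for $\Delta'$, substitute $r_{ij}=1+c_{ij}/(p_iq_j)$ and use the zero margins of $(c_{ij})$ to get
\begin{equation}\label{psic}
\psi_{ij}=\frac{2c_{ij}}{p_iq_j}-\sum_{k=1}^{J}\frac{c_{ik}^2}{p_i^2q_k}-\sum_{m=1}^{I}\frac{c_{mj}^2}{p_mq_j^2}.
\end{equation}
Thus $\psi_{ij}-\psi_{IJ}$ agrees with Zhang's three cases, except that the sums of squares are printed there with coefficient $2$ in place of $1$. This is a slip in collecting terms, since the derivatives of the separate parts in Zhang's appendix have coefficient $1$. Example 1 below shows that the theorem is false with coefficient $2$.

Zhang (2024a) also remarks that both variances are positive under dependence. When all $\pi_{ij}>0$, this is now immediate. Since $(c_{ij})$ has zero margins,
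\begin{equation*}
\sum c_{ij}\psi_{ij}=2\Delta>0,\qquad \sum c_{ij}\phi_{ij}=2D>0,\qquad \sum c_{ij}=0,
\end{equation*}
so neither $\psi$ nor $\phi$ is constant, and $\psi_{XY}$ and $\phi_{XY}$ have positive variance. With zero cells the remark can fail (Example 2).

The case of diverging $I$ and $J$ was left open by Zhang (2024a), because the delta method requires a fixed dimension. Lemma \ref{lem1} has no such restriction, and keeping track of constants gives the following sufficient condition (see Appendix A.4). It is not needed for the main theorems.

\begin{Thm}\label{thm3}
Let $I$, $J$ and $\pi$ depend on $n$, with $\sigma_\Delta>0$. Put $M=\sum_i p_i^{-1}+\sum_j q_j^{-1}$ and $K=\sum r_{ij}$. If $M=o(n)$ and $K=o(\sigma_\Delta\sqrt n)$, then
\begin{equation*}
\sqrt n(\widehat{\Delta}_n-\Delta)/\sigma_\Delta\xrightarrow{d}N(0,1).
\end{equation*}
\end{Thm}

\section{Examples}
We check the formulas in two settings that can be computed exactly.

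\begin{itemize}
\item Example 1: $I=J=2$, $\pi_{11}=1/3$, $\pi_{22}=2/3$ and $\pi_{12}=\pi_{21}=0$. Once both categories have been observed, $\widehat{\Delta}_n=\Delta=1$, so the limiting variance must be zero. Theorem \ref{thm1} agrees, as $\psi_{11}=\psi_{22}=0$. The formula with coefficient $2$ gives
\begin{equation*}
\Delta'_{11}=1+1-4-4+4-1=-3,
\end{equation*}
and hence the variance $9\pi_{11}(1-\pi_{11})=2$. Both variance formulas are continuous in $\pi$, so they also disagree on nearby tables with all cells positive.

\item Example 2: $I$ and $J$ are even, and $\pi_{ij}=\{1+\theta(-1)^{i+j}\}/(IJ)$ with $0<\theta\le1$. The case $I=J=6$ is Setting 1 of Zhang (2024a). Here $a_i=b_j=1+\theta^2$ and $\psi_{ij}=2\theta\{(-1)^{i+j}-\theta\}$, while $\phi_{ij}=2\theta(-1)^{i+j}/(IJ)$. Therefore
\begin{equation*}
\Delta=\theta^2,\qquad \sigma_\Delta^2=4\theta^2(1-\theta^2),\qquad \sigma_D^2=\sigma_\Delta^2/(IJ)^2.
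\end{equation*}
The sums in Equation \ref{psic} do not depend on the cell, so the incorrect coefficient has no effect in this setting. At $\theta=1$ both variances vanish, although $X$ and $Y$ are dependent. For fixed $\theta<1$ we have $M=I^2+J^2$ and $K=IJ$, so Theorem \ref{thm3} applies whenever $IJ=o(\sqrt n)$.
\end{itemize}

\section{Discussion and conclusions}
Under a fixed alternative, each of the three statistics differs from an explicit sample mean by $O_P(1/n)$. This one fact gives both the normal limit and its variance.

The identity also supplies the second-order term. Write $\delta=\hpi-\pi$, with margins $\delta_{i+}$ and $\delta_{+j}$. Substituting in $S_n$ and $T_n$ gives
\begin{equation*}
S_n-T_n=\sum\frac{\{\delta_{ij}-r_{ij}(q_j\delta_{i+}+p_i\delta_{+j})\}^2}{p_iq_j}-\sum r_{ij}^2\delta_{i+}\delta_{+j}+O(\|\delta\|^3).
\end{equation*}
This is a closed form for the Hessian term that Zhang (2024a) evaluates numerically. The finite-sample approximations in that paper (its Theorems 3 and 4) further treat the linear and quadratic terms as independent and are stated without error terms. We make no claim about their accuracy.

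Finally, Theorem \ref{thm3} covers only tables for which the remainder is negligible. For larger or sparser tables Lemma \ref{lem1} remains exact, but the contribution of $S_n-T_n$ would have to be studied.

\section*{Appendix}
\section*{A.1. Proof of Lemma \ref{lem1}}
\begin{proof}
Multiply out $S_n$ and $T_n$. Since $\sum\hpi_{ij}^2/(\hp_i\hq_j)=\widehat{\Delta}_n+1$ and $\sum r_{ij}^2p_iq_j=\Delta+1$ by Equation \ref{def},
\begin{align*}
S_n&=(\widehat{\Delta}_n+1)-\sum 2r_{ij}\hpi_{ij}+\sum r_{ij}^2\hp_i\hq_j,\\
T_n&=(\Delta+1)-\sum_i a_i\hp_i-\sum_j b_j\hq_j+\sum r_{ij}^2\hp_i\hq_j.
\end{align*}
Subtract, noting that $\sum_i a_i\hp_i+\sum_j b_j\hq_j=\sum(a_i+b_j)\hpi_{ij}$.
\end{proof}

\section*{A.2. Proof of Theorem \ref{thm1}}
\begin{proof}
By Chebyshev's inequality, $\hpi_{ij}-\pi_{ij}$, $\hp_i-p_i$ and $\hq_j-q_j$ are $O_P(n^{-1/2})$. So is $\hpi_{ij}-r_{ij}\hp_i\hq_j$, because $\pi_{ij}=r_{ij}p_iq_j$. As $\hp_i\hq_j\to p_iq_j>0$ in probability, $S_n$ and $T_n$ are $O_P(1/n)$, and Lemma \ref{lem1} becomes
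\begin{equation*}
\sqrt n(\widehat{\Delta}_n-\Delta)=\frac1{\sqrt n}\sum_{l=1}^n\psi_{X_lY_l}+O_P(n^{-1/2}).
\end{equation*}
The summands are i.i.d.\ and bounded. Their mean $\sum\psi_{ij}\pi_{ij}$ is zero, by Lemma \ref{lem1} with $\hpi=\pi$. The central limit theorem and Slutsky's theorem give the limit $N(0,\sum\pi_{ij}\psi_{ij}^2)$.

For the matrix form of the variance, take variances on both sides of
\begin{equation}\label{matrix}
[\vs(\Delta')]^{\intercal}\vs(\sqrt n\,\hpi)=\frac1{\sqrt n}\sum_{l=1}^n(\psi_{X_lY_l}-\psi_{IJ}).
\end{equation}
\end{proof}

\section*{A.3. Proof of Theorem \ref{thm2}}
\begin{proof}
Again we multiply out two sums:
\begin{align*}
U_n&=\sum(\widehat{c}_{ij}-c_{ij})^2=\widehat{D}_n+D-2\sum c_{ij}\hpi_{ij}+2\sum c_{ij}\hp_i\hq_j,\\
V_n&=2\sum c_{ij}(\hp_i-p_i)(\hq_j-q_j)=2\sum c_{ij}(p_iq_j-\hp_iq_j-p_i\hq_j)+2\sum c_{ij}\hp_i\hq_j.
\end{align*}
Hence $U_n-V_n$ equals $\widehat{D}_n-\sum\phi_{ij}\hpi_{ij}$ plus a constant that does not depend on $\hpi$. Setting $\hpi=\pi$ identifies the constant and gives
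\begin{equation}\label{didentity}
\widehat{D}_n-D=\sum\phi_{ij}(\hpi_{ij}-\pi_{ij})+U_n-V_n.
\end{equation}
The first term on the right is the centered sample mean of the $\phi_{X_lY_l}$. As in A.2, $U_n$ and $V_n$ are $O_P(1/n)$, and the limit for $\widehat{D}_n$ follows. The matrix form is obtained from Equation \ref{matrix} with $D'$ and $\phi$ in place of $\Delta'$ and $\psi$.

In Equation \ref{unbiased}, the quantities $\widehat{D}_n$, $A_n$, $B_n$ and $C_n$ are bounded. The coefficient of $\widehat{D}_n$ is $1+O(1/n)$ and the other coefficients are $O(1/n)$. Thus $\widetilde{D}_n-\widehat{D}_n=O(1/n)$, as Zhang (2024b) also noted, and $\widetilde{D}_n$ has the same limit.
\end{proof}

\section*{A.4. Proof of Theorem \ref{thm3}}
\begin{proof}
Note that $r_{ij}p_i\le1$ and $r_{ij}q_j\le1$, since these are conditional probabilities. Let $G$ be the event that $|\hp_i-p_i|\le p_i/2$ and $|\hq_j-q_j|\le q_j/2$ for all $i$ and $j$. By Chebyshev's inequality, $P(G^c)\le4M/n\to0$. Write
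\begin{equation*}
\hpi_{ij}-r_{ij}\hp_i\hq_j=(\hpi_{ij}-\pi_{ij})-r_{ij}\hq_j(\hp_i-p_i)-r_{ij}p_i(\hq_j-q_j).
\end{equation*}
After multiplication by the indicator $1_G$, the three terms on the right have second moments at most
\begin{equation*}
\frac{\pi_{ij}}{n},\qquad
\frac{9r_{ij}^2q_j^2p_i}{4n}\le\frac{9\pi_{ij}}{4n},\qquad
\frac{r_{ij}^2p_i^2q_j}{n}\le\frac{\pi_{ij}}{n}.
\end{equation*}
Since $\hp_i\hq_j\ge p_iq_j/4$ on $G$, the Minkowski and Cauchy--Schwarz inequalities give, respectively,
\begin{equation*}
E(S_n1_G)\le4\left(1+\frac32+1\right)^2\frac Kn=\frac{49K}{n},
\qquad
E|T_n|\le\frac1n\sum r_{ij}^2\sqrt{p_iq_j}\le\frac Kn.
\end{equation*}
By Markov's inequality, $\sqrt n(S_n-T_n)1_G/\sigma_\Delta\to0$ in probability. Finally, $r_{ij}$, $a_i$ and $b_j$ all lie in $[0,K]$, so $\max_{i,j}|\psi_{ij}|\le2K=o(\sigma_\Delta\sqrt n)$. The centered variables $\psi_{X_lY_l}/(\sigma_\Delta\sqrt n)$, $1\le l\le n$, therefore satisfy Lindeberg's condition, and their sum converges in distribution to $N(0,1)$. Lemma \ref{lem1} and Slutsky's theorem finish the proof.
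\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berrett, T. B. \& Samworth, R. J. (2021). USP: an independence test that improves on Pearson's chi-squared and the $G$-test. \emph{Proceedings of the Royal Society A}, 477, 20210549.
\item Bishop, Y. M. M., Fienberg, S. E. \& Holland, P. W. (1975). \emph{Discrete Multivariate Analysis: Theory and Practice}. MIT Press.
\item Broniatowski, M. \& Leorato, S. (2006). An estimation method for the Neyman chi-square divergence with application to test of hypotheses. \emph{Journal of Multivariate Analysis}, 97, 1409--1436. See also arXiv:1101.4353.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 293--325.
\item Keziou, A. \& Regnault, P. (2015). Semiparametric estimation of mutual information and related criteria: optimal test of independence. arXiv:1508.04671.
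\item Kondo, T. (1929). On the standard error of the mean square contingency. \emph{Biometrika}, 21, 376--428.
\item Meng, R. C. \& Chapman, D. G. (1966). The power of Chi square tests for contingency tables. \emph{Journal of the American Statistical Association}, 61, 965--975.
\item Mitra, S. K. (1958). On the limiting power function of the frequency Chi-square test. \emph{Annals of Mathematical Statistics}, 29, 1221--1233.
\item Urasaki, W. (2026). A family of divergence-based correlation measures for contingency tables under bivariate normality. arXiv:2603.13848.
\item Urasaki, W., Nakagawa, T., Momozaki, T. \& Tomizawa, S. (2022). Generalized Cram\'er's coefficient via $f$-divergence for contingency tables. arXiv:2204.11442.
\item Zhang, Q. (2024a). On the asymptotic distributions of some test statistics for two-way contingency tables. arXiv:2409.14255.
\item Zhang, Q. (2024b). On the properties of distance covariance for categorical data: Robustness, sure screening, and approximate null distributions. arXiv:2403.17882.
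\item Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
\end{list}

\end{document}
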